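# Learning Convex Functions of Exponentially Many Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for convex regression need a sample size exponential in the number $d$ of covariates. We show that, under standard designs, a bound on the Lasso seminorm $\|f\|=\sum_l\sup_x|\partial_l f(x)|$ of Siahkamari et al. (2022) makes the sample size logarithmic and the running time nearly linear in $d$. Let the covariates be Gaussian with an arbitrary, unknown correlation matrix. Every convex $f$ with $\|f\|\le L$ can then be learned to accuracy $\epsilon$ from $\mathrm{poly}(L/\epsilon)\log d+e^{O(L/\epsilon)}$ samples, in time $\mathrm{poly}(L/\epsilon)\,d\log d+e^{O(L/\epsilon)}$. We assume no sparsity, smoothness, additivity or eigenvalue condition. The exponent $L/\epsilon$ and the factor $\log d$ are both necessary. If $f$ depends on $s$ variables, the exponential term in the sample size drops, up to logarithms, to the minimax sample size in dimension $s$. We give parallel results for bounded covariates. There, least squares penalized by the same seminorm needs $e^{\Omega(d)}$ samples for a function of one variable, and statistical query algorithms for differences of convex functions have complexity $d^{\Omega(\sqrt{L/\epsilon})}$.

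## 1. Introduction

Convexity is a common alternative to linearity when a regression function has a known shape but no known formula. Given data $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, the usual estimator is

$$\hat f\in\arg\min_{f\text{ convex}}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|.\tag{1}$$

Siahkamari et al. (2022) gave a fast solver for (1) with the penalty

$$\|f\|\triangleq\sum_{l=1}^d L_l,\qquad L_l\triangleq\sup_x|\partial_l f(x)|,\tag{2}$$

which they proposed as a Lasso penalty that encourages feature sparsity. Their risk bound is of order $(n/d)^{-2/(d+4)}$, up to logarithms. So, although the solver is polynomial in $n$ and $d$, its guaranteed cost of reaching a given prediction error is exponential in $d$.

For linear functions, (2) is the $\ell_1$ norm of the coefficients. A bound on that norm allows prediction from $O(\log d)$ samples in polynomial time, however the covariates are correlated (Greenshtein & Ritov, 2004). We ask whether this remains true when "linear" is replaced by "convex".

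For Gaussian covariates it does, although the estimator is not (1). Our main insight is that the correlations of a convex function with polynomials of degree two control its behavior at every degree. They bound its gradient in each direction, so variables can be selected one at a time. They also bound the polynomial degree needed in each subspace, which leads to the optimal dependence on $\epsilon$.

We then treat bounded covariates, which is the setting of Siahkamari et al. (2022). Finally, we show that the fast algorithm has no statistical query counterpart for difference of convex (DC) regression.

**Notation.** We write $|v|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm under the covariate distribution, and $P_U$ for the orthogonal projection onto a subspace $U$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. For nonsmooth $f$, $L_l$ is the Lipschitz constant in coordinate $l$. The Lipschitz constant with respect to $\ell_\infty$ is $\|f\|_\circ=\sup_x\|\nabla f(x)\|_1\le\|f\|$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We assume $d\ge3$ and count real arithmetic operations.

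### 1.1 Connections to Earlier Methods

Balázs et al. (2015) study the minimax squared risk $n^{-4/(d+4)}$ of convex Lipschitz regression. Kur & Putterman (2022) attain it up to logarithms in time $n^{O(d)}$, and Senapati & Blanchet (2026) sparsify the constraints of the least squares program. For standard Gaussian covariates, Ferreira Pinto et al. (2025) learn the larger class of Euclidean Lipschitz convex functions from $d^{O(1/\epsilon^2)}$ samples.

Low-dimensional approximations are known to exist for $\ell_\infty$-Lipschitz functions on the cube (Austin, 2016) and for suprema of Gaussian processes (De et al., 2024; Nadimpalli, 2026). Finding such an approximation by exhaustive search costs a power of $d$ that grows as $\epsilon\to0$. We know of no earlier learner for the ball of (2) whose exponent in $d$ is independent of $\epsilon$.

The closest work is Xu et al. (2016), on variable screening for sparse convex regression. They use the fact that a Hessian with a zero diagonal entry has a zero row. Theorems 1(a) and 4(a) below are quantitative forms of that idea. Their finite-sample theorem assumes that relevant and irrelevant covariates are independent, and it measures signal strength through additive fits. They ask for the independence assumption to be relaxed, and they show that additive screening can fail for correlated Gaussians. They also report experiments in which penalizing subgradients does not select variables.

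Our algorithm combines familiar steps:

- forward greedy selection (Barron et al., 2008);
- stepwise selection using second moments (Jiang & Liu, 2014);
- principal Hessian directions (Li, 1992);
- the Poincaré bound for active subspaces (Constantine et al., 2014).

Low-order moments have also been used to locate the relevant variables of monotone Boolean functions (O'Donnell & Servedio, 2007) and the relevant directions of convex sets (Vempala, 2010; De et al., 2022). Our contribution is the pair of dimension-free inequalities in Theorem 1, their counterpart for bounded covariates, and the resulting guarantees.

## 2. Convex Regression under a Lasso Bound

We observe independent copies of $(X,Y)$, where $Y=f(X)+\xi$ and $f:\mathbb R^d\to\mathbb R$ is convex. For a known $L$, we assume

$$|\mathbb Ef(X)|\le L,\qquad \mathbb E[e^{t\xi}\mid X]\le e^{t^2L^2/2}\quad\text{for all }t\in\mathbb R.$$

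An algorithm *learns $f$ to accuracy $\epsilon$* if its output satisfies $\|\hat f-f\|_2\le\epsilon$ with probability at least $0.9$. We take $\epsilon\le L/2$.

In finite form, (1) is the program

$$\min_{\hat y_i,a_i}\ \frac1n\sum_i(\hat y_i-y_i)^2+\lambda\sum_l\max_i|a_{i,l}|\quad\text{s.t. }\ \hat y_i-\hat y_j\le\langle a_i,x_i-x_j\rangle,\tag{3}$$

with output $\hat f(x)=\max_i\,\hat y_i+\langle a_i,x-x_i\rangle$. In high dimension, memorizing the sample can cost less penalty than fitting the true function.

**Proposition 1.** *Let $X$ be uniform on $[-1,1]^d$, let $f(x)=\max(16x_1-15,0)$, and let $\xi=0$. If $n\le e^{d/1000}$, then with probability at least $1-e^{-d/1400}$, every solution of (3), for every $\lambda>0$, has $\|\hat f-f\|_2^2\ge10^{-3}$.*

The proof exhibits $e^{\Omega(d)}$ points on which convex functions with $\|f\|\le4$ realize all labels in $\{0,1\}$. Hence no estimator avoids an exponential sample size without an assumption on the design. In the rest of this section we assume

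$$X\sim N(0,\Sigma),\qquad \Sigma_{ll}\le1,\tag{G}$$

where $\Sigma$ is unknown and may be singular.

### 2.1 Algorithm

Rescale so that $L=1$. For a vector $W$ of linear forms in $X$, define the *score matrix*

$$\mathrm{sc}(W)\triangleq\mathrm{Cov}(Y,W)\,\mathrm{Cov}(Y,W)^T+2\,\mathrm{Cov}(Y,WW^T).$$

For a single linear form, the score is a number. We estimate each covariance $\mathrm{Cov}(Y,\phi)$ by the median of means of $\frac12(Y-Y')(\phi-\phi')$ over independent pairs of observations. Every step uses fresh data, with batch sizes given in Appendix A.3.

**Algorithm 1.** The input is an integer $r\ge2$, of order $1/\epsilon$. Set $\tau=r^{-4}$ and $K=6r^4$.

1. **Select.** Start from $S=\emptyset$ and repeat at most $K+1$ times. Regress every $X_l$ on $X_S$ by least squares, and estimate the score of its residual. If the largest estimate exceeds $\tau$, add that index to $S$. Otherwise stop.
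2. **Rotate.** Whiten $X_S$ with its sample covariance and estimate the score matrix. Rotate to its eigenbasis, obtaining features $W_1,\dots,W_k$ in order of decreasing eigenvalue.
3. **Fit.** Clip the responses at $\pm C\sqrt{\log r}$. Run least squares on the monomials $W^\alpha$ that satisfy, for every $b\in\{1,2,4,\dots\}$ with $b\le k$,
$$\sum_{i\ge b}\alpha_i\le N_b\triangleq\begin{cases}\lceil r^2/b\rceil,&b\le r,\\ \lceil r(r/b)^{1/6}\rceil,&b>r.\end{cases}\tag{4}$$
Return the fit, clipped at the same level.

### 2.2 Analysis

The analysis rests on two inequalities. The *degree in $U$* of a Hermite term is computed in an orthonormal basis adapted to $U\oplus U^\perp$.

**Theorem 1.** *Let $z\sim N(0,I)$ and let $F$ be convex and $1$-Lipschitz. Put $g=\mathbb E\nabla F(z)$ and $H=\mathbb E[F(z)(zz^T-I)]$. Then $H\succeq0$, and the following hold.*

*(a) $\mathbb E[\nabla F\nabla F^T]\preceq gg^T+2H$.*

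*(b) Suppose $|F(z+v)-F(z)|^2\le v^TQv$ for all $z,v$, where $Q\succeq0$ and $\operatorname{tr}Q\le1$. For every subspace $U$ and integer $D\ge2$, the Hermite terms of $F$ with degree at least $D$ in $U$ have total squared norm at most*
$$C\,\|P_UHP_U\|_F\,D^{-3/2}.$$

Part (a) says that a direction with a small score has little effect on $F$, including through interactions of any order. Part (b) says that a low degree suffices in such directions. Together they give our main result.

**Theorem 2.** *Assume (G).*

*(a) Algorithm 1 learns every convex $f$ with $\|f\|\le L$ to accuracy $\epsilon$, using*
$$(L/\epsilon)^C\log d+e^{CL/\epsilon}\ \text{ samples and }\ (L/\epsilon)^C\,d\log d+e^{CL/\epsilon}\ \text{ operations.}$$
*The output can be made convex without further data, at an additional cost that depends only on $L/\epsilon$.*

*(b) A variant learns every convex $f$ with $\|f\|_\circ\le L$ from $(2\log d)^{C(L/\epsilon)^4}$ samples, in $d\,(2\log d)^{C(L/\epsilon)^4}$ operations.*

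Part (b) covers the weaker penalty of Siahkamari et al. (2020). Its unit ball contains functions such as $\max_l x_l$, whose seminorm (2) equals $d$.

When $f$ is sparse, not knowing the relevant variables adds only $\mathrm{poly}(L/\epsilon)\log d$ samples.

**Corollary 1.** *In Theorem 2(a), suppose also that $f$ depends on at most $s$ unknown coordinates, or on at most $s$ unknown linear forms. Then a convex estimate of accuracy $\epsilon$ can be computed from*
$$(L/\epsilon)^C\log d+C_s(L/\epsilon)^{(s+4)/2}\log^{1+s/4}(L/\epsilon)$$
*samples, using $(L/\epsilon)^Cd\log d$ operations plus a number depending only on $s$ and $L/\epsilon$. If the estimate need not be convex, both additive terms can instead be taken to be $(L/\epsilon)^{Cs}$.*

The exponent $(s+4)/2$ corresponds to the minimax squared risk $n^{-4/(s+4)}$ in dimension $s$. Without sparsity, both terms in Theorem 2(a) are needed.

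**Theorem 3.** *Let $X$ be standard Gaussian or uniform on $[-1,1]^d$, with $\epsilon\le cL$ and $d\ge L/\epsilon$. Learning all convex $f$ with $\|f\|\le L$ requires $e^{cL/\epsilon}$ samples, even without noise. With $N(0,L^2)$ noise it also requires $c\log d$ samples.*

In particular, for large $n$ the best accuracy achievable under (G) is $\Theta(L/\log n)$ throughout the range $C\log n\le d\le e^{\sqrt n}$. All proofs are in Appendix A.

## 3. Selecting Variables with Bounded Covariates

Now let $X\in[-1,1]^d$. Suppose that the conditional density of each $X_l$ given the other coordinates $X_{-l}$ lies in $[1/\kappa,\kappa]$. Constants in this section may depend on $\kappa$, and we set $L=1$.

Let $\pi_l$ and $\psi_l$ be the monic orthogonal polynomials of degrees one and two for this conditional law. Define the score and the total effect of variable $l$ by

$$\sigma_l\triangleq(\mathbb E[Y\pi_l])^2+\mathbb E[Y\psi_l],\qquad T_l\triangleq\mathbb E\,\mathrm{Var}(f(X)\mid X_{-l}).$$

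If the coordinates are independent, put $\Lambda=1$; their distributions need not be known. Otherwise put $\Lambda=\kappa^{2s}$, where $f$ depends on at most $s$ coordinates. In that case we assume that $\pi_l$ and $\psi_l$ are supplied at the sample points. They are determined by three conditional moments, so this is a weak form of the model-X assumption of Candès et al. (2018).

**Theorem 4.** *Let $f$ be convex with $\|f\|\le1$.*

*(a) For every $l$, we have $cT_l/\Lambda\le\sigma_l\le2\sqrt{T_l}$.*

*(b) Let $0<t\le1$. With $n=C\Lambda^2t^{-2}\log d$ samples and $O(nd)$ operations, thresholding the estimated scores returns, with probability $0.99$, every $l$ with $T_l\ge t$ and no $l$ with $T_l=0$.*

*(c) If the coordinates are independent, $f$ can be learned to accuracy $\epsilon$ from $\epsilon^{-C}\log d+e^{C/\epsilon}$ samples, in $\epsilon^{-C}d\log d+\epsilon^{-C/\epsilon^2}$ operations.*

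The signal condition in (b) concerns $f$ itself, and relevant and irrelevant variables may be dependent. After rescaling, (c) learns the function in Proposition 1 to any fixed accuracy from $O(\log d)$ samples.

## 4. Difference of Convex (DC) Regression

For a DC function, Siahkamari et al. (2022) use the penalty $\inf(\|\phi^1\|+\|\phi^2\|)$ over convex decompositions $f=\phi^1-\phi^2$. Their solver handles it with little change.

The sample bound of Theorem 4(c) also holds for this class, by exhaustive search over variables (Appendix A.6). The running time does not carry over to it in the statistical query model. In that model, a query of tolerance $\theta$ returns $\mathbb E\phi(X,Y)$ to within $\theta$, for a chosen function $|\phi|\le1$.

**Proposition 2.** *Let $1\le k\le d$. An algorithm that makes $q$ queries of tolerance $\theta$ needs $q/\theta^2\ge0.9\binom dk-1$ to learn either of the following classes.*

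*(a) DC functions of penalty at most $1$, with $X$ uniform on $[-1,1]^d$, to accuracy $1/(75k^2)$.*

*(b) Convex functions with $\|f\|\le1$, with $X$ uniform on $\{-1,1\}^d$, to accuracy $1/(2k)$.*

So, for these algorithms, neither convexity nor the density assumption can simply be dropped from Theorem 4(c).

## 5. Conclusion

The seminorm (2) controls convex regression in high dimension much as the $\ell_1$ norm controls linear regression. Under Gaussian designs, and under independent designs with densities bounded above and below, a fixed accuracy costs $O(\log d)$ samples and $O(d\log d)$ operations. The part of the sample size that does not involve $d$ is $e^{\Theta(L/\epsilon)}$ in the worst case. Our guarantees assume a correctly specified model, and we have not optimized the polynomial factors in $L/\epsilon$.

## Appendix A. Derivations

Throughout, $L=1$.

### A.1 Standard tools

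We use the following facts.

- *Gaussian Poincaré inequality:* $\mathbb E\,\mathrm{Var}(F\mid P_Vz)\le\mathbb E|P_{V^\perp}\nabla F|^2$.
- *Hypercontractivity:* a Gaussian polynomial $\phi$ of degree at most $D$ has $\|\phi\|_p\le(p-1)^{D/2}\|\phi\|_2$ for $p\ge2$.
- *Median of means:* from $m\ge Ct$ observations of variance $O(1)$, the error is at most $C\sqrt{t/m}$ with probability $1-e^{-t}$, for $t\ge1$.

**Lemma 1.** *Let $r\ge2$ and $B\ge C\sqrt{\log r}$, and clip the responses to $[-B,B]$. Least squares over a class $\mathcal P$, followed by the same clipping, satisfies*
$$\mathbb E\|\hat f-f\|_2^2\le C\inf_{p\in\mathcal P}\|p-f\|_2^2+Cr^{-2}$$
*in either of these cases:*

*(i) $\mathcal P$ is a linear space of dimension $N$, and $n\ge CB^2r^2N\log(BrN)$.*

*(ii) $\mathcal P$ consists of $N$ functions bounded by $B$, and $n\ge CB^2r^2\log(2N)$.*

*Proof.* In all our settings $Y$ is sub-Gaussian with an absolute constant. So the regression function $f_B$ of the clipped response has $\|f_B-f\|_2\le1/r$. For responses bounded by $B$, Theorems 11.3 and 7.1 of Györfi et al. (2002) bound $\mathbb E\|\hat f-f_B\|_2^2$ by $8\inf_p\|p-f_B\|_2^2$ plus, respectively, $CB^2N(1+\log n)/n$ and $CB^2(1+\log N)/n$. The triangle inequality finishes the proof. ∎

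By Markov's inequality, an expected squared error $O(r^{-2})$, conditional on earlier events of probability $0.98$, gives accuracy $\epsilon$ when $r=\lceil C/\epsilon\rceil$.

### A.2 Proof of Theorem 1

For $0<q<1$, let $\mathcal T_qF(z)=\mathbb E_{z'}F(\sqrt q\,z+\sqrt{1-q}\,z')$, where $z'$ is an independent standard Gaussian. This operator preserves convexity and multiplies Hermite terms of degree $j$ by $q^{j/2}$. Put
$$H_q(z)=q^{-1}\nabla^2\mathcal T_qF(z)\succeq0.$$
Integration by parts gives $\mathbb EH_q=H$, so $H\succeq0$. It also gives
$$H_q(z)v=q^{-1/2}\nabla\mathcal T_q(\partial_vF)(z)=\frac{\mathbb E_{z'}[\partial_vF(\sqrt q\,z+\sqrt{1-q}\,z')\,z']}{\sqrt{1-q}}.$$
By Bessel's inequality,
$$|H_q(z)v|\le\|\partial_vF\|_\infty/\sqrt{1-q}.\tag{5}$$

**(a)** By (5), $0\preceq H_q\preceq(1-q)^{-1/2}I$. Hence $\mathbb E|H_qv|^2\le(1-q)^{-1/2}v^THv$. Let $m_j$ be the squared norm of the degree-$j$ part of $\partial_vF$. Then $\mathbb E|H_qv|^2=\sum_{j\ge1}jq^{j-1}m_j$. Integrating over $q\in(0,1)$ gives
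$$\mathrm{Var}(\partial_vF)=\sum_{j\ge1}m_j\le2v^THv.$$
Adding $\langle g,v\rangle^2$ proves (a).

**(b)** Fix $P_{U^\perp}z$ and apply the same construction to $F$ as a function on $U$. Call the resulting matrix $H_q^U$. Its mean over all of $z$ is $P_UHP_U$.

By (5), $(H_q^U)^2\preceq P_UQP_U/(1-q)$. The matrix square root is operator monotone and $H_q^U\succeq0$, so
$$H_q^U\preceq(P_UQP_U)^{1/2}/\sqrt{1-q}.$$
Take the trace against $H_q^U$, then expectations, then apply Cauchy–Schwarz:
$$\mathbb E\|H_q^U\|_F^2\le\frac{\operatorname{tr}\big(P_UHP_U\,(P_UQP_U)^{1/2}\big)}{\sqrt{1-q}}\le\frac{\|P_UHP_U\|_F}{\sqrt{1-q}}.$$

The left side equals $\sum_jj(j-1)q^{j-2}w_j$, where $w_j$ is the squared norm of the terms of degree $j$ in $U$. Multiply by $1-q$ and integrate over $[1-1/D,1]$. The right side becomes $\frac23D^{-3/2}\|P_UHP_U\|_F$. On the left, $w_j$ receives the coefficient
$$\int_{1-1/D}^1j(j-1)q^{j-2}(1-q)\,dq=\Pr[\mathrm{Bin}(j,1/D)\ge2].$$
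For $j\ge D$, this is at least $\Pr[\mathrm{Bin}(D,1/D)\ge2]$. That quantity is positive for each $D\ge2$ and tends to $1-2/e$, so it is bounded below by an absolute constant. ∎

### A.3 Proof of Theorem 2

Write $X_l=\langle A_l,z\rangle$ with $z\sim N(0,I_d)$ and $|A_l|\le1$. Let $F(z)=f(X)$. Under the hypotheses of (a) and (b), respectively,
$$|F(z+v)-F(z)|\le\sum_lL_l|\langle A_l,v\rangle|,\qquad |F(z+v)-F(z)|\le\max_l|\langle A_l,v\rangle|.\tag{6}$$
The same bounds hold for $|\langle\nabla F(z),v\rangle|$, for all $v$, wherever $F$ is differentiable. In particular $F$ is $1$-Lipschitz. In case (a), Cauchy–Schwarz shows that Theorem 1(b) applies with $Q=\sum_lL_lA_lA_l^T$.

Put $M=gg^T+2H$. Gaussian integration by parts gives $\mathrm{sc}(Rz)=RMR^T$ for every matrix $R$, and also $H=\mathbb E[\nabla F\,z^T]$. Thus $0\preceq M\preceq3I$. Applying (6) to $\operatorname{tr}H=\mathbb E\langle\nabla F,z\rangle$ gives $\operatorname{tr}M\le\omega$, where $\omega=3$ in case (a) and $\omega=1+2\sqrt{2\log 2d}$ in case (b).

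For a selected set $S$, let $V=\mathrm{span}\{A_l:l\in S\}$ and $u_l=P_{V^\perp}A_l$.

**Lemma 2.** *Let $0<\tau\le1$ and $K=\lceil2\omega/\tau\rceil$. Step 1 can be run with $O(K^2\tau^{-2}\log d)$ samples and $O(K^3\tau^{-2}d\log d)$ operations so that, with probability $0.99$, it stops with $|S|\le K$ and*
$$\|\partial_{u_l}F\|_2^2\le2\tau\quad\text{for all }l.\tag{7}$$
*On this event the selected vectors $A_l$ are linearly independent.*

*Proof.* In each round, use two fresh batches of size $m=C\tau^{-2}(K+\log d)$, and condition on the earlier rounds.

The population residual $\langle u_l,z\rangle$ is Gaussian, has variance at most one, and is independent of $X_S$. The fitted residual is $\langle u_l+e_l,z\rangle$ with $e_l\in V$. In orthonormal coordinates on $V$, we have $e_l=-(Z^TZ)^{-1}Z^T\eta$. Here $Z$ is an $m\times|S|$ standard Gaussian matrix and $\eta$ is the independent vector of population residuals.

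The usual bounds for $\chi^2$ variables and for the least singular value of $Z$ give $|e_l|^2\le C(K+t)/m$ with probability $1-2e^{-t}$. Take $t=\log(2000dK)$ and the constant in $m$ large. Then $|e_l|\le\tau/40$, so the score of the fitted residual is within $\tau/4$ of $u_l^TMu_l$. Median of means estimates that score to within $\tau/4$, also with probability $1-2e^{-t}$.

By a union bound, with probability $0.99$ every estimate in every round is within $\tau/2$ of $u_l^TMu_l$. Each selected residual then has $u_l^TMu_l>\tau/2$, so it is nonzero. Residuals selected in different rounds are orthogonal and have length at most one. Their scores therefore sum to at most $\operatorname{tr}M\le\omega$, and there are at most $K$ of them.

At termination, $u_l^TMu_l\le2\tau$ for all $l$. Theorem 1(a) gives (7). A round costs $O(mKd)$ operations. ∎

Now consider case (a), with $\tau=r^{-4}$ and $K=6r^4$. Apply (6) with $v=P_{V^\perp}\nabla F(z)$ and use (7):
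$$\mathbb E|P_{V^\perp}\nabla F|^2\le\sum_lL_l\,\mathbb E|\partial_{u_l}F|\le\sqrt2\,r^{-2}.\tag{8}$$
No lower bound on the eigenvalues of $\Sigma$ has been used.

Put $k=|S|$ and $\zeta=r^{-6}/K$. With $r^{O(1)}$ samples and operations, and with probability $0.99$, Step 2 produces $W=Rz$ such that
$$\|RR^T-I\|_{\rm op}\le\zeta,\qquad\|RMR^T-\hat M\|_{\rm op}\le\zeta,$$
where $\hat M$ is diagonal with decreasing entries. The first bound is Gaussian covariance estimation in relative norm, which needs $O(k/\zeta^2)$ samples. The second follows by estimating each entry to within $\zeta/k$ before rotating. Let $V_j$ be the span of the first $j$ rows of $R$, with $V_0=\{0\}$.

**Lemma 3.** *Every unit vector $u\in V\cap V_j^\perp$ satisfies $u^TMu\le C(\lambda_{j+1}(M)+\zeta)$.*

*Proof.* The first $j$ entries of $y=Ru$ vanish, and $|y|^2\le2$. By Weyl's inequality, $\hat M_{j+1,j+1}\le2\lambda_{j+1}(M)+\zeta$. Hence $y^TRMR^Ty\le4\lambda_{j+1}(M)+4\zeta$. On $V$, the operator $R^TR$ has the same eigenvalues as $RR^T$, so $|R^Ty-u|\le\zeta$. Therefore $u^TMu\le2y^TRMR^Ty+6\zeta^2$. ∎

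**Approximation error.** Apply Gram–Schmidt to the rows of $R$, obtaining $v_1,\dots,v_k$. This change of variables and its inverse replace each variable by a combination of variables with the same or smaller index. They cannot increase any sum in (4). The index set (4) is also downward closed. So the space $\mathcal P$ of Step 3 is exactly the span of the Hermite polynomials in $\langle v_i,z\rangle$ whose indices satisfy (4).

Let $U_b=\mathrm{span}(v_b,\dots,v_k)$. We have $\lambda_b(M)\le3/b$ and $\zeta\le1/b$. Lemma 3 and $\operatorname{tr}H\le1$ give
$$\|P_{U_b}HP_{U_b}\|_F^2\le\|P_{U_b}HP_{U_b}\|_{\rm op}\operatorname{tr}H\le C/b.$$

A Hermite term outside $\mathcal P$ either involves $V^\perp$ or violates (4) for some $b$. Bound the first kind by (8) and the Poincaré inequality, and the second kind by Theorem 1(b). Summing over powers of two,
$$\inf_{p\in\mathcal P}\|F-p\|_2^2\le\frac C{r^2}+C\sum_bb^{-1/2}N_b^{-3/2}\le\frac C{r^2}\Big(1+\sum_{b\le r}\frac br+\sum_{b>r}\Big(\frac rb\Big)^{1/4}\Big)\le\frac C{r^2}.$$

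**Dimension.** The variables with indices in $[b,2b)$ have total degree at most $N_b$. Thus $\dim\mathcal P\le\prod_b\binom{b+N_b}{b}$. Since $b\le6r^4\le r^7$, rounding at most doubles $N_b$. Using $\binom{a+a'}a\le(e(1+a'/a))^a$, we get
$$\log\dim\mathcal P\le C\sum_{b\le r}b\log\frac{er}b+C\sum_{b>r}r\Big(\frac rb\Big)^{1/6}\log\frac{eb}r\le Cr.$$
By Lemma 1(i), Step 3 reaches squared error $O(r^{-2})$ with $e^{O(r)}$ samples and operations. It reads only the selected coordinates. This proves the bounds in (a).

**A convex output.** Let $\mathcal C$ be the convex $2$-Lipschitz functions on $\mathbb R^k$ whose standard Gaussian mean lies in $[-2,2]$. This class is totally bounded in $L_2$. It contains $\mathbb E[f\mid W]$, which is within $O(1/r)$ of $f$ by (8).

The law of $W$ is within $C\sqrt k\,\zeta\le Cr^{-6}$ of $N(0,I)$ in total variation. Under both laws, $\hat f$ and all members of $\mathcal C$ have fourth moments $O(\log^2r)$. By Cauchy–Schwarz, their squared distances under the two laws differ by $O(r^{-2})$. Take a $1/r$-net of $\mathcal C$ and return the member nearest to $\hat f$ under $N(0,I)$. It is convex and has error $O(1/r)$.

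**Part (b).** Let $D=r^2$ and $\tau=r^{-4}(\log d)^{-D}$. Run Step 1 with $K=\lceil2\omega/\tau\rceil$. Let $F_D$ be the Hermite truncation of $F$ at degree $D$. Since $\mathbb E|\nabla F|^2\le1$, we have $\|F-F_D\|_2^2\le1/D$.

The vector $\nabla F_D$ is the truncation of $\nabla F$ at degree $D-1$. By (6), (7) and hypercontractivity with $p=1+\log d$,
$$\mathbb E|P_{V^\perp}\nabla F_D|^2=\mathbb E\langle\nabla F,P_{V^\perp}\nabla F_D\rangle\le\mathbb E\max_l|\partial_{u_l}F_D|\le d^{1/p}(\log d)^{D/2}\sqrt{2\tau}\le Cr^{-2}.$$
So $F$ is within $O(1/r)$ of $\mathbb E[F_D\mid X_S]$, a polynomial of degree at most $D$ in $X_S$. These polynomials form a space of dimension at most $(K+1)^D\le(2\log d)^{Cr^4}$. Lemmas 1(i) and 2 complete the proof. ∎

### A.4 Proof of Corollary 1

Run Steps 1 and 2, and replace $s$ by $\min(s,k)$ when choosing features. If $k>s$, then $\lambda_{s+1}(M)=0$, because $g$ and the range of $H$ lie in the subspace on which $F$ depends. Lemma 3, Theorem 1(a) and (8) give
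$$\mathbb E|P_{V_s^\perp}\nabla F|^2\le Cr^{-2}+Ck\zeta\le Cr^{-2}.$$
Thus $f_0=\mathbb E[f\mid W_1,\dots,W_s]$ is within $O(1/r)$ of $f$. As a function on $\mathbb R^s$, it is convex and $2$-Lipschitz, with $|f_0(0)|\le1+\sqrt s$.

Take $\rho=C_s\sqrt{\log r}$. By Bronshtein (1976), the functions with these three properties have a $1/r$-net in the supremum norm on $[-\rho,\rho]^s$ whose cardinality has logarithm at most $C_s(\rho r)^{s/2}$. Gaussian tails make this an $O(1/r)$-net in $L_2$. They also show that clipping at $B=C_s'\sqrt{\log r}$ moves each member by at most $1/r$.

Apply Lemma 1(ii) to the clipped net and return the unclipped winner. This takes $C_sr^{2+s/2}(\log r)^{1+s/4}$ samples.

For the last assertion, $f_0$ is within $O(1/r)$ of a polynomial of degree $r^2$ in $s$ variables. Apply Lemma 1(i) in dimension at most $(r^2+1)^s$. ∎

### A.5 Proof of Theorem 3

We hide independent bits in exponentially many affine pieces, in the spirit of the lower bounds for convex sets of Klivans et al. (2008). Let $r=\lfloor1/(4096\epsilon)\rfloor$ and $h=1/(256r)\ge16\epsilon$. Only the first $r$ coordinates are used.

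Let $\mathcal G$ be a maximal subgroup of $\{\pm1\}^r$ with minimum Hamming distance at least $r/4$. By maximality, the balls of radius $r/4$ around its elements cover $\{\pm1\}^r$. Hoeffding's inequality then gives $N=|\mathcal G|\ge e^{r/8}$. For $\beta\in\{0,1\}^{\mathcal G}$, put
$$f_\beta(x)=\max_{v\in\mathcal G}\ \langle v,x\rangle/r+h\beta_v.$$
These functions are convex, with $\|f_\beta\|\le1$ and $|\mathbb Ef_\beta|\le1$.

Let $E_v$ be the set where $v$ uniquely maximizes $\langle v,x\rangle/r$. Let $E_v'\subset E_v$ be the set where it wins by at least $h$. On $E_v'$ we have $f_\beta=\langle v,x\rangle/r+h\beta_v$. By symmetry, all $E_v'$ have the same probability $p$. We claim that $Np\ge1/4$.

*Gaussian case.* Translation by $v/r$ increases the lead of $v$ by at least $1/(2r)$. Changing variables and using Jensen's inequality,
$$Np\ge\sum_v\Pr(E_v+v/r)\ge\mathbb E\exp\Big(-\frac1r\sum_{l\le r}|X_l|-\frac1{2r}\Big)\ge e^{-\sqrt{2/\pi}-1/2}>\frac14.$$

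*Uniform case.* Use the bijection $x_l\mapsto x_l+v_l(1-x_l^2)/(4r)$ of the cube. Its Jacobian is at least $(1-1/(2r))^r\ge1/2$. By Markov's inequality, with probability at least $1/2$, at most $r/8$ coordinates have $|x_l|>15/16$. On this event the map increases the lead of $v$ by at least $\frac2r\cdot\frac r8\cdot\frac1{64r}=h$. Again $Np\ge1/4$.

Now choose $\beta$ uniformly. Given $\hat f$, guess $\beta_v$ by choosing the nearer of the two possible functions in $L_2(E_v')$. Each wrong guess contributes at least $h^2p/4$ to the squared error. So accuracy $\epsilon$ implies at most $N/16$ wrong guesses. For a successful learner, the expected fraction of wrong guesses is at most $0.1+1/16<1/4$.

Let $B_v$ be the event that flipping $\beta_v$ changes a label in the sample. This event is independent of $\beta_v$. If it occurs and $\beta_v=1$, then $v$ is the unique maximizer defining $f_\beta$ at some sample point. At most $n$ elements $v$ have this property, so $\sum_v\Pr(B_v)\le2n$.

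Outside $B_v$, the guess for $\beta_v$ is wrong with probability $1/2$. The expected fraction of wrong guesses is therefore at least $\frac12(1-2n/N)$. This forces $n>N/4\ge e^{c/\epsilon}$.

For the second bound, use the $d$ functions $f(x)=x_l$. Their pairwise distances exceed $2\epsilon$, and the Kullback–Leibler divergences between their sample laws are at most $n$. Fano's inequality gives $n\ge0.9\log d-\log2$. ∎

### A.6 Proof of Theorem 4

**(a)** The polynomials $\pi_l,\psi_l$ have conditional mean zero and norm at most one. Also $T_l\le L_l^2\le1$. Cauchy–Schwarz gives $\sigma_l\le2\sqrt{T_l}$.

For the lower bound we may assume that $f$ is smooth. Indeed, mollification converges uniformly and preserves convexity, sparsity and the bounds $L_m$.

*One coordinate.* Fix $x_{-l}$. Write $\mathbb E'$ and $\mathrm{Var}'$ for conditional moments, $\phi(t)=f(t,x_{-l})$, and $\psi_l=(t-t_1)(t-t_2)$ with $-1<t_1<t_2<1$. Orthogonality to $1$ and to $t-t_1$ gives
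$$(t_2-t_1)^2\ge4\,\mathrm{Var}'X_l\ge c,\qquad 1-t_2=\frac{\mathbb E'[(1-X_l)(X_l-t_1)^2]}{\mathbb E'(X_l-t_1)^2}\ge c.$$
Likewise $1+t_1\ge c$. Fix $t_0\in[1/2,1)$, depending only on $\kappa$, such that $|t_1|,|t_2|\le t_0$.

Let $\ell$ be the affine interpolant of $\phi$ at $t_1,t_2$, and put $\delta=\phi-\ell$. By convexity, $\delta\psi_l\ge0$. Hence
$$b(x_{-l})\triangleq\mathbb E'[\phi\psi_l]=\mathbb E'|\delta\psi_l|.$$
The function $\delta$ is $2$-Lipschitz and vanishes at both roots, so $|\delta|\le C|\psi_l|$. Thus $\mathbb E'\delta^2\le Cb$.

For $t\ge t_0$, we have $\delta(t)\ge\delta'(t_0)(t-t_0)\ge0$ and $\psi_l(t)\ge(t-t_0)^2$. So $\delta'(t_0)\le Cb$. Similarly $-\delta'(-t_0)\le Cb$. Therefore
$$\int_{-t_0}^{t_0}\partial_{ll}f\,dt\le\min(Cb,2).\tag{9}$$

Let $\gamma(x_{-l})$ be the average of $\phi'$ on $[-t_0,t_0]$. It differs from the slope of $\ell$ by at most the left side of (9). Consequently
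$$\mathrm{Var}'(f-\gamma X_l)\le Cb.\tag{10}$$

*Variation of the slope.* For $m\ne l$, let $\mathrm{osc}_m\gamma$ be the oscillation of $\gamma$ as $x_m$ ranges over $[-1,1]$. Convexity gives $(\partial_{lm}f)^2\le\partial_{ll}f\,\partial_{mm}f$. Integrate over $(x_l,x_m)\in[-t_0,t_0]\times[-1,1]$, and use Cauchy–Schwarz and (9):
$$(\mathrm{osc}_m\gamma)^2\le\Big(\iint\partial_{ll}f\Big)\Big(\iint\partial_{mm}f\Big)\le CL_m\int_{-1}^1b\,dx_m\le CL_m\,\mathbb E[b\mid X_{-m}].$$

We also have $\mathrm{Var}\,\gamma\le\Lambda\sum_m\mathbb E(\mathrm{osc}_m\gamma)^2$. For independent coordinates this follows from the Efron–Stein inequality. Otherwise, $\gamma$ depends only on the $s$ relevant coordinates, whose joint density lies in $[\kappa^{-s},\kappa^s]$. Apply Efron–Stein under the uniform law and compare densities. Since $\sum_mL_m\le1$, we obtain
$$\mathrm{Var}\,\gamma\le C\Lambda\,\mathbb Eb.\tag{11}$$

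*Mean of the slope.* By (10), $\mathbb E[Y\pi_l]=\mathbb E[\gamma\,\mathrm{Var}'X_l]+O(\sqrt{\mathbb Eb})$. Since $c\le\mathrm{Var}'X_l\le1$, (11) gives
$$(\mathbb E\gamma)^2\le C(\mathbb E[Y\pi_l])^2+C\Lambda\,\mathbb Eb.$$
Finally, $\mathbb Eb=\mathbb E[Y\psi_l]$, and (10) gives $T_l\le2\,\mathbb E\gamma^2+C\,\mathbb Eb\le C\Lambda\sigma_l$.

**(b)** With probability $0.99$, sample averages estimate all $\sigma_l$ to within $C\sqrt{\log d/n}$. For independent coordinates with unknown laws, $\sigma_l$ is a smooth function of $\mathbb EX_l^j$ for $j\le3$ and $\mathbb E[YX_l^j]$ for $j\le2$. Its only denominator is $\mathrm{Var}X_l\ge c$, so the plug-in estimate has the same accuracy. By (a), thresholding at $ct/(2\Lambda)$ proves the claim.

**(c)** Estimate the scores to within $\tau/2$, where $\tau=r^{-4}$. Let $S$ contain the indices whose estimate exceeds $\tau$. Since $\sigma_l\le2L_l$, we have $|S|\le4/\tau$. By Efron–Stein, part (a) and $\sqrt{T_l}\le L_l$,
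$$\mathbb E\,\mathrm{Var}(f\mid X_S)\le\sum_{l\notin S}T_l\le C\sqrt\tau\sum_lL_l\le Cr^{-2}.$$
The function $f_S=\mathbb E[f\mid X_S]$ is still $L_l$-Lipschitz in each coordinate $l$.

Let $\hat\phi_j$ be the coefficients of a univariate function $\phi$ in the orthonormal polynomials of $X_l$. Let $\Delta_j$ be its distance from the polynomials of degree at most $j$. Then $\sum_jj^2\hat\phi_j^2=\sum_{j\ge0}(2j+1)\Delta_j^2$. Each $\Delta_j^2$ is at most $\kappa$ times its Lebesgue counterpart. The orthonormal Legendre coefficients $c_j$ satisfy $\sum_jj(j+1)c_j^2=\int(1-t^2)\phi'^2$. Hence $\sum_jj^2\hat\phi_j^2\le C\|\phi'\|_\infty^2$.

Order $S$ by decreasing $L_l$, so that $L_{(i)}\le1/i$. In the product basis, the coefficients $\hat f_\alpha$ of $f_S$ satisfy
$$\sum_\alpha\Big(\sum_ii\alpha_i^2\Big)\hat f_\alpha^2\le C\sum_iiL_{(i)}^2\le C.$$
Thus the monomials with $\sum_ii\alpha_i^2\le r^2$ approximate $f_S$ with squared error $O(r^{-2})$. They involve at most the first $r^2$ variables. Their indices inject into the partitions of integers up to $r^2$, by taking part $i$ with multiplicity $\alpha_i^2$. An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions, so there are $e^{O(r)}$ such monomials.

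The ordering is unknown. For each of the at most $|S|^{r^2}$ ordered choices of leading variables, fit this space by Lemma 1(i), using one common batch. Choose among the fits by Lemma 1(ii), using a second batch. This proves (c). ∎

Convexity was used only to find $S$. Taking $S=\{1,\dots,d\}$ instead gives at most $d^{r^2}$ candidates, and the same sample bound for every function with $\|f\|\le1$. This includes the DC class of Section 4.

### A.7 Proofs of Propositions 1 and 2

**Proposition 1.** For $i\ne j$, the variables $x_{il}(x_{il}-x_{jl})$ are independent over $l$, lie in $[-1/4,2]$, and have mean $1/3$. By Hoeffding's inequality, $\langle x_i,x_i-x_j\rangle\ge d/4$ for all $i\ne j$, except with probability $n^2e^{-2d/729}\le e^{-d/1400}$.

On this event, for any labels in $[0,1]$, the point $\hat y_i=y_i$, $a_i=4x_i/d$ is feasible for (3). Its objective is at most $4\lambda$. So every minimizer has $\sum_l\max_i|a_{i,l}|\le4$, and $\hat f$ is $4$-Lipschitz in $x_1$.

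For $x_1\in[15/16,1]$, the difference $f-\hat f$ therefore increases in $x_1$ at rate at least $12$. Given the other coordinates, its variance on this interval is at least $12^2/(12\cdot16^2)$. The interval has probability $1/32$. Hence $\|\hat f-f\|_2^2\ge12/8192>10^{-3}$. ∎

**Proposition 2.** We use the orthogonality argument of Blum et al. (1994). For each set $J$ of $k$ coordinates, we construct a function $f_J$ in the class.

For (a), put $t=\sum_{l\in J}x_l$ and $f_J=\cos(\pi t)/(25k^2)$ on the cube. On $[-k,k]$, the function $\cos\pi t$ is the difference of the convex functions $\cos\pi t+\pi^2t^2/2$ and $\pi^2t^2/2$. Extend both linearly outside this interval. The penalty of $f_J$ is then at most $k(\pi+2\pi^2k)/(25k^2)\le1$.

For (b), put
$$f_J(x)=\frac1k\max_{v\in\{\pm1\}^J}\Big(\prod_{l\in J}v_l+\langle v,x_J\rangle-k\Big).$$
This function is convex, has $\|f_J\|\le1$, and equals $k^{-1}\prod_{l\in J}x_l$ on $\{\pm1\}^d$.

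In both cases, the $f_J$ have mean zero, are bounded by one on the support, and are orthogonal. Their pairwise distances exceed twice the required accuracy. Let $Y\in\{\pm1\}$ have conditional mean $f_J(X)$, which satisfies our noise assumption.

Write a query as $\phi_0(x)+y\phi_1(x)$, with $|\phi_1|\le1$. The answer $\mathbb E\phi_0(X)$ is valid unless $|\mathbb E[\phi_1f_J]|>\theta$. By Bessel's inequality, this excludes at most $\theta^{-2}$ sets $J$.

Let the oracle give this answer whenever it is valid, and fix the learner's randomness. All but $q\theta^{-2}$ of the sets $J$ produce the same output, and that output is accurate for at most one of them. For uniformly random $J$, the success probability is therefore at most $(q\theta^{-2}+1)/\binom dk$. ∎
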